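# Nearly Tight Bounds on the Number of Linear Programs in Deterministic Successive Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods that reach a polyhedron in $\mathbb R^n$ only through the primal and dual solutions of linear programs with move limits and a separable objective having $k$ segments per variable. Let $k$ be fixed, and let the function to be minimized be strongly convex with condition number $\kappa\le n^{1/k}$. We prove that the worst case number of linear programs needed to reduce a bound on the distance to the solution by a factor of four is $\sqrt\kappa\,n^{1/(2k)}$, up to logarithmic factors. For ordinary successive linear programming this is $\sqrt{\kappa n}$. The lower bound holds for exact solutions and exact multipliers, with ties broken adversarially, and for every deterministic choice of costs, breakpoints and move limits. The technique behind the upper bound also gives linear convergence for nonconvex problems under the assumptions of Luo and Tseng.

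## 1 Introduction

This paper asks how many linear programs are needed to do the work of one quadratic program. Successive linear programming (SLP) goes back to Griffith and Stewart [8]. Ferris and Zavriev [5] proved that it converges linearly under the assumptions that Luo and Tseng [14] use for gradient projection. However, when the trust region is a box, their contraction factor tends to one as the dimension grows. The linearly convergent methods of [6, 10] also pay a power of the dimension. A Euclidean trust region [17] involves no such distortion, but its subproblems are not linear programs. The classical alternative is to replace the linear model by a separable piecewise linear one [4, 11, 15].

To our knowledge, it has not been determined how much of this loss can be removed by better move limits, by multipliers or by additional segments. The lower bounds in [6, 9, 13] concern linear minimization over the whole feasible set, and do not apply when move limits are present. For example, the standard hard instance, minimizing the norm over the simplex, is solved by one linear program with the bounds $x_i\le 1/n$.

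The problem we consider is

$$\mathcal P:\quad \min_{x\in X} f(x),$$

where $X\subseteq\mathbb R^n$ is a nonempty polyhedron, $n\ge2$, and $\nabla f$ is Lipschitz with constant $L$. We say that $f$ has condition number $\kappa$ if this holds on $\mathbb R^n$ and $f$ is strongly convex with modulus $L/\kappa$. We write $\|\cdot\|$ for the Euclidean norm, $\pi_X$ for the projection onto $X$ and $\mathcal N_X$ for the normal cone. Logarithms are natural unless a base is shown.

The subproblems have variables $h_{ij}$, $1\le i\le n$, $1\le j\le k$. With $x(h)_i:=\sum_j h_{ij}$, they are

$$\mathcal{LP}:\quad \begin{array}{ll}\min_h&\langle c,h\rangle\\ \text{subject to}&x(h)\in X,\quad \underline h\le h\le\overline h,\quad Bh\ge b.\end{array}$$

The method chooses the costs $c$, the finite bounds $\underline h,\overline h$ and the $m\geq 0$ *side rows* $Bh\ge b$. The box trust region subproblem of [5] has $k=1$ and $m=0$. An $\ell_1$ trust region has $k=2$ and $m=1$. The method learns about $X$ only from a feasible starting point and from the solutions, multipliers and infeasibility certificates of these subproblems.

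Our main result, Theorem 4.1, concerns the range $1\le\kappa\le n^{1/k}$. It states that every deterministic method needs

$$\Omega\!\left(\frac{\sqrt\kappa\,n^{1/(2k)}}{k^2\log^3 n}\right)$$

subproblems in the worst case to move from distance at most $1$ from the solution to distance $1/4$. This holds even if $f$ is a known quadratic and each subproblem has up to a small multiple of $n^{1/k}/(k^2\log^3n)$ side rows. Theorem 3.2 shows that $O(\sqrt\kappa\,n^{1/(2k)}\log(n\kappa))$ subproblems without side rows suffice.

The upper bound combines a geometric grid with the separating hyperplane idea of Solodov and Svaiter [19]. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [16]. Its difficulty is that each new constraint may have to carry a large entry in a single coordinate, while remaining valid at all earlier solutions. Making the constraint orthogonal to those solutions disturbs too many reduced costs. We instead keep a large family of sparse valid inequalities, and show that any sizable part of this family can be reweighted so that essentially one coordinate of its mean moves (Lemma 2.3). The decomposition in that proof is adapted from Göös et al. [7], and is related to the spread families of [1].

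Section 2 collects the tools. The algorithm and its convergence are treated in Section 3, and the lower bound is proved in Section 4. Section 5 specializes the results to ordinary move limits and describes their scope.

## 2 Technical Preliminaries

Let $D:=\{h\mid \underline h\le h\le\overline h,\ Bh\ge b\}$, which we always take to be nonempty. A *valid answer* to $\mathcal{LP}$ is one of the following.

(a) A pair $(h,y)$ such that $x(h)\in X$, $-y\in\mathcal N_X(x(h))$, and $h$ minimizes $\langle c,\cdot\rangle-\langle y,x(\cdot)\rangle$ over $D$.

(b) A pair $(y,\beta)$ such that $\langle y,x\rangle\ge\beta$ for all $x\in X$ and $\langle y,x(h)\rangle<\beta$ for all $h\in D$.

By linear programming duality, (a) exists when $\mathcal{LP}$ is feasible and (b) exists otherwise. A method must work whichever valid answers it receives. An answer remains valid if $X$ is replaced by a smaller polyhedron, provided in case (a) that this polyhedron contains $x(h)$.

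When $m=0$, the problem $\mathcal{LP}$ can represent the minimization over $X$ of any $\psi(x)=\sum_i\psi_i(x_i)$ in which each $\psi_i$ is convex and piecewise linear, with at most $k$ segments, on a bounded interval. In case (a) we then have $y\in\partial\psi(x(h))$.

We first describe the model used by the algorithm. Throughout the paper,

$$\tau:=n^{1/(2k)}.$$

Given $R>0$, put $t_j:=R\tau^{j+1/2}/\sqrt n$ for $0\le j\le k-1$, and $t_j:=0$ for $j<0$. Thus $t_{k-1}=R/\sqrt\tau$. Let $\phi_R$ be the even convex function with domain $[-t_{k-1},t_{k-1}]$ that vanishes at $0$ and has slope $t_j$ on $(t_{j-1},t_{j+1})$ for $j=k-2,k-4,\dots$, down to $0$ or $-1$. It has $k$ segments.

**Lemma 2.1** *If $h,v\in\mathbb R^n$ and $v_i\in\partial\phi_R(h_i)$ for all $i$, then $\langle h,v\rangle\ge0$ and*

$$\|h+v\|^2\le 4\tau\,(R^2+\langle h,v\rangle)^2/R^2 .$$

**Proof** Clearly $h_iv_i\ge0$. By symmetry assume $h_i\ge0$, and note that $t_{j+1}\le\max(t_0,\tau t_j)$ for all $j\le k-2$.

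If $h_i=0$, then $|v_i|\le t_0$. If $h_i>0$, then $h_i$ lies in a segment $(t_{j-1},t_{j+1}]$ and $v_i\ge t_j$, so $h_i\le\max(t_0,\tau v_i)$. If $0<h_i<t_{k-1}$, then $h_i$ lies in a segment $[t_{j-1},t_{j+1})$ and $v_i\le t_j\le\max(t_0,\tau h_i)$. If $h_i=t_{k-1}$, then $v_i^2=\tau(h_iv_i)^2/R^2$. In all cases

$$h_i^2+v_i^2\le 2t_0^2+2\tau h_iv_i+\tau(h_iv_i)^2/R^2 .$$

Sum over $i$, and use $nt_0^2=\tau R^2$ and $\|h+v\|^2\le2\|h\|^2+2\|v\|^2$. □

The remaining lemmas serve the lower bound. We use two standard inequalities. A binomial or hypergeometric variable $Z$ satisfies the Chernoff bound (see [12])

$$\Pr(Z\le \mathbb EZ/2)\le e^{-\mathbb EZ/8}. \tag{1}$$

Orthogonal random variables $Z_1,\dots,Z_T$ satisfy the Rademacher–Menshov inequality [3, Chapter IV]

$$\mathbb E\max_{t\le T}(Z_1+\dots+Z_t)^2\le(\log_2 4T)^2\sum_t\mathbb EZ_t^2. \tag{2}$$

Let $p,\delta\in(0,1/4]$ and $\Lambda:=\log(4/\delta)$. Let $\mu$ be the law of a vector $\gamma\in\{-1,0,1\}^N$ with independent coordinates, each equal to $1$ with probability $p$ and to $-1$ with probability $p$. In the next two lemmas, $\nu$ is a probability measure with $\nu\le\mu/\delta$, and $\bar\gamma$ is its mean.

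**Lemma 2.2** *For every $\epsilon>0$, at most $\max\{\Lambda/(2p),\,8p\Lambda/\epsilon^2\}$ indices satisfy $|\bar\gamma_i|>\epsilon$.*

**Proof** Suppose there are $s$ such indices, and let $Z$ be the sum of $\operatorname{sign}(\bar\gamma_i)\gamma_i$ over them. Put $t:=\min\{1,\epsilon/(4p)\}$. Jensen's inequality and $\cosh t-1\le t^2$ give

$$t\epsilon s\le\log\mathbb E_\nu e^{tZ}\le\Lambda+\log\mathbb E_\mu e^{tZ}\le\Lambda+2pst^2\le\Lambda+t\epsilon s/2 .$$

Hence $s\le2\Lambda/(t\epsilon)$, which implies the claim. □

The next lemma is the key to the lower bound.

**Lemma 2.3** *Let $H\subseteq\{1,\dots,N\}$ satisfy $p|H|\ge16\Lambda$, and let $\sigma=\pm1$. There exist $i\in H$ and a vector $\Delta$ supported on $H$ such that*

$$\bar\gamma+\Delta\in\operatorname{conv}(\operatorname{supp}\nu),\qquad \sigma\Delta_i\ge1/64,\qquad |\Delta_j|\le4p\quad(j\ne i).$$

**Proof** A *cell* is a subset of $\{-1,0,1\}^N$ obtained by prescribing all coordinates outside $H$, and prescribing nonzero values for the coordinates in some set $I\subseteq H$. Its *order* is $|I|$.

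Start with $\nu':=\nu$. As long as $\nu'$ has mass at least $1/2$, choose a cell $C$ of largest order satisfying

$$\nu'(C)\ge2^{|I|-1}\mu(C). \tag{3}$$

Such a cell exists because the cells of order zero partition the space. Record $w_C:=\nu'(C)$ and $\nu_C:=\nu'(\cdot\mid C)$, and set $\nu'$ to zero on $C$. The support of $\nu'$ shrinks each time, so the process ends with

$$\nu=\sum_Cw_C\nu_C+\nu',\qquad \sum_Cw_C>1/2 .$$

Fix a recorded cell. From (3) and $\nu\le\mu/\delta$ we obtain

$$\nu_C\le(2/\delta)\,\mu(\cdot\mid C),\qquad |I|\le\log_2(2/\delta)\le|H|/2. \tag{4}$$

Cells of larger order violated (3) when $C$ was chosen. Therefore, for distinct $i,j\in H\setminus I$ and all signs $s,s'$,

$$\nu_C(\gamma_i=s)\le2p,\qquad \nu_C(\gamma_i=s,\ \gamma_j=s')\le4p^2. \tag{5}$$

Put $q_{C,i}:=\nu_C(\gamma_i=\sigma)$ for $i\in H\setminus I$, and $q_{C,i}:=0$ for $i\in I$. Under $\mu(\cdot\mid C)$, the number of $i\in H\setminus I$ with $\gamma_i=\sigma$ is binomial with mean at least $p|H|/2\ge8\Lambda$. By (1), it is below $p|H|/4$ with probability at most $\delta/4$. By (4), this probability is at most $1/2$ under $\nu_C$. Thus $\sum_{i\in H}q_{C,i}\ge p|H|/8$ for every recorded cell, and we may fix $i\in H$ with

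$$\sum_Cw_Cq_{C,i}\ge p/16. \tag{6}$$

For each recorded cell in which $\gamma_i$ is not prescribed, multiply $\nu_C$ by the density

$$1+\frac{\mathbf 1[\gamma_i=\sigma]-q_{C,i}}{2p}.$$

This function is nonnegative by (5), and has mean one. We obtain a probability measure whose support lies in that of $\nu$. Call its mean $\bar\gamma+\Delta$.

The $j$th coordinate of the mean of a modified $\nu_C$ changes by $\operatorname{Cov}_{\nu_C}(\mathbf 1[\gamma_i=\sigma],\gamma_j)/(2p)$. This is zero if $\gamma_j$ is prescribed. For any other $j\ne i$, (5) bounds its absolute value by $(4p^2+4p^2)/(2p)=4p$. For $j=i$, its product with $\sigma$ is at least $q_{C,i}(1-2p)/(2p)\ge q_{C,i}/(4p)$. Summing with the weights $w_C$ and using (6) completes the proof. □

When many more coordinates are available, exact orthogonality can be used instead.

**Lemma 2.4** *Let $E\subseteq\mathbb R^N$ be a subspace of dimension at most $d$, let $0<a\le a'$, and let $H$ be an index set with $a|H|\ge2a'd$. There is a vector $\Delta\in E^\perp$ supported on $H$ with $-a\le\Delta_i\le a'$ for all $i$ and $\|\Delta\|^2\ge aa'|H|/2$.*

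**Proof** The vectors of $E^\perp$ that have the required support and bounds form a polytope containing $0$. At a vertex, at most $d$ coordinates in $H$ lie strictly between their bounds. Hence $\sum_{i\in H}(\Delta_i+a)(a'-\Delta_i)\le d\,a'^2$, that is,

$$\|\Delta\|^2\ge aa'|H|-d\,a'^2+(a'-a)\sum_i\Delta_i .$$

Since $0$ is a convex combination of vertices, some vertex has $\sum_i\Delta_i\ge0$. □

The last lemma exploits the fact that $k$ slopes cannot meet $k+1$ disjoint intervals.

**Lemma 2.5** *Let $I_0,\dots,I_k$ be disjoint open intervals, and let $N_0,\dots,N_k\ge G$ be integers with sum at most $N$. Let $\chi_{ij}$, $1\le i\le N$, $1\le j\le k$, be affine functions on $\mathbb R^d$, where $d\ge1$ and $G>32kd\log(4kN+1)$. There are disjoint sets $S_\alpha\subseteq\{1,\dots,N\}$ with $|S_\alpha|=N_\alpha$ such that, for every $w\in\mathbb R^d$, some $\alpha$ satisfies*

$$\big|\{i\in S_\alpha\mid \chi_{ij}(w)\notin I_\alpha\text{ for all }j\}\big|\ge N_\alpha/(4k).$$

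**Proof** Let $U_\alpha(w)$ be the set of all $i\le N$ with $\chi_{ij}(w)\notin I_\alpha$ for every $j$. For each $w$ these $k+1$ sets cover all indices, so one of them has at least $N/(2k)$ elements.

A family of $q$ affine functions on $\mathbb R^d$ has at most $\sum_{i\le d}\binom qi2^i\le(2q+1)^d$ sign patterns. Thus $U_\alpha(w)$ takes at most $(4kN+1)^d$ values as $w$ varies.

Choose the sets $S_\alpha$ as consecutive blocks of a random permutation. For a fixed set $U$ with $|U|\ge N/(2k)$, inequality (1) gives $\Pr(|U\cap S_\alpha|<N_\alpha/(4k))\le e^{-G/(16k)}$. Since $(k+1)(4kN+1)^de^{-G/(16k)}<1$, a suitable choice exists. □

## 3 The Segmented Linearization Method

The following algorithm approximates $\pi_X(w)$. It maintains a center $z$, which need not be feasible, and a bound $R$ on the distance from $z$ to the projection. None of its subproblems has side rows.

**Algorithm PROJ**

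**Parameter** The number of segments $k\ge1$.

**Input** $w,z\in\mathbb R^n$ and $R>0$ with $\|z-\pi_X(w)\|\le R$, and a stopping test.

**Step 1** If the stopping test holds, go to Step 4. Otherwise solve

$$\min_{x\in X}\ \langle z-w,x\rangle+\sum_i\phi_R(x_i-z_i).$$

**Step 2** If a solution $x$ with multiplier $y$ is returned, set $h:=x-z$, $v:=y-(z-w)$ and

$$z:=z+\frac1{4\tau}\,\frac{R^2}{R^2+\langle h,v\rangle}\,(h+v).$$

If a certificate $(y,\beta)$ is returned, set $z:=z+(R/\sqrt\tau)\,y/\|y\|$.

**Step 3** Set $R:=R\sqrt{1-1/(4\tau)}$ and go to Step 1.

**Step 4** Return a minimizer $\hat x$ of $\langle z-w,x\rangle$ subject to $x\in X$, $\|x-z\|_\infty\le R$.

**Theorem 3.1** *The inequality $\|z-\pi_X(w)\|\le R$ holds at every visit to Step 1. With $q(x):=\frac12\|x-w\|^2$ and the final value of $R$,*

$$\tfrac12\|\hat x-\pi_X(w)\|^2\le q(\hat x)-\min_Xq\le nR^2/2. \tag{7}$$

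*In particular, if the initial radius is $R_0$ and $0<\epsilon\le nR_0^2/2$, a feasible point with $q(\hat x)-\min_Xq\le\epsilon$ is found with at most $2+4\tau\log(nR_0^2/(2\epsilon))$ linear programs.*

**Proof** Let $x^*:=\pi_X(w)$ and $d:=x^*-z$, and suppose $\|d\|\le R$.

If a solution is returned, then $\langle y,x^*-x\rangle\ge0$ and $\langle x^*-w,x-x^*\rangle\ge0$. Their sum is $\langle v-d,d-h\rangle\ge0$, or

$$\langle h+v,d\rangle\ge\|d\|^2+\langle h,v\rangle .$$

Let $g:=R^2(h+v)/(R^2+\langle h,v\rangle)$. Since $v_i\in\partial\phi_R(h_i)$, Lemma 2.1 gives $\langle h,v\rangle\ge0$ and $\|g\|^2\le4\tau R^2$. Since $\|d\|\le R$, we also have $\langle g,d\rangle\ge\|d\|^2$. Therefore

$$\Big\|d-\frac g{4\tau}\Big\|^2\le\Big(1-\frac1{2\tau}\Big)\|d\|^2+\frac{R^2}{4\tau}\le\Big(1-\frac1{4\tau}\Big)R^2 .$$

If a certificate is returned, then $y\ne0$ and $\langle y,d\rangle\ge(R/\sqrt\tau)\|y\|_1\ge(R/\sqrt\tau)\|y\|$. The new squared distance is at most $R^2-R^2/\tau$. This proves the first assertion.

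The point $x^*$ is thus feasible in Step 4, and

$$q(\hat x)-q(x^*)=\langle z-w,\hat x-x^*\rangle+\tfrac12\|\hat x-z\|^2-\tfrac12\|x^*-z\|^2\le nR^2/2 .$$

The left inequality in (7) follows from strong convexity, and the count follows from Step 3. □

**Theorem 3.2** *Let $f$ have condition number $\kappa$, with $L$ and $\kappa$ known, and let $x^*$ solve $\mathcal P$. Given $x^0\in X$, a bound $R_0\ge\|x^0-x^*\|$ and $0<\epsilon\le R_0/2$, a point of $X$ within distance $\epsilon$ of $x^*$ can be found with*

$$O\big(\sqrt\kappa\,n^{1/(2k)}\log(n\kappa)\log(R_0/\epsilon)\big)$$

*linear programs having $k$ segments per variable and no side rows.*

**Proof** We use the inexact accelerated method analyzed by Schmidt, Le Roux and Bach [18, Proposition 2]. Put $y^0:=x^0$. For $j\ge1$, let $x^j\in X$ minimize $\frac12\|x-y^{j-1}+\nabla f(y^{j-1})/L\|^2$ to within $\epsilon'$, and put $y^j:=x^j+\frac{j-1}{j+2}(x^j-x^{j-1})$. Their result gives

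$$f(x^j)-f(x^*)\le\frac{2L}{(j+1)^2}\big(\|x^0-x^*\|+3j^2\sqrt{2\epsilon'}\big)^2 .$$

Take $J:=\lceil8\sqrt\kappa\rceil$ and define $\epsilon'$ by $3J^2\sqrt{2\epsilon'}=R_0$. Strong convexity gives $\|x^j-x^*\|\le4\sqrt\kappa R_0/(j+1)$ for $j\le J$. In particular, $\|x^J-x^*\|\le R_0/2$ and $\|y^j-x^*\|\le12\sqrt\kappa R_0$.

The map $y\mapsto\pi_X(y-\nabla f(y)/L)$ is nonexpansive and fixes $x^*$. Each call of PROJ may therefore start from $z=y^{j-1}$ and $R=24\sqrt\kappa R_0$. By Theorem 3.1 it uses $O(\tau\log(n\kappa))$ linear programs. Restarting from $x^J$ with $R_0/2$, and repeating, proves the theorem. □

We next consider the nonconvex setting of [5]. Let $X_{\rm stat}$ be the stationary set of $\mathcal P$, and let $r(x):=\|x-\pi_X(x-\nabla f(x)/L)\|$. We use the assumptions of [14] in the following form.

**Assumption A1.** There are $\omega_0,\eta_0>0$ such that $\operatorname{dist}(x,X_{\rm stat})\le\omega_0r(x)$ whenever $x\in X$, $f(x)\le f(x^0)$ and $r(x)\le\eta_0$.

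**Assumption A2.** Below any given level, $f$ takes finitely many values on $X_{\rm stat}$.

Put $R_0:=\|\nabla f(x^0)\|/L$. At $x^j\in X$, one linear program decides whether $x^j$ is stationary [5, Lemma 3.1], in which case we stop. Otherwise run PROJ with $w=x^j-\nabla f(x^j)/L$, $z=x^j$, $R=R_j$ and the stopping test $3\sqrt nR\le\|z-x^j\|$. Call the result $x^{j+1}$, and put $R_{j+1}:=5\|x^{j+1}-x^j\|$.

**Theorem 3.3** *Let $f$ be bounded below on $X$, and let A1 and A2 hold. If the sequence $\{x^j\}$ is infinite, it converges R-linearly to a stationary point $x^*$, and for all large $j$,*

$$f(x^{j+1})-f(x^*)\le\frac{8\omega_0^2+1}{8\omega_0^2+4}\,\big(f(x^j)-f(x^*)\big).$$

*The first $J$ iterations use at most $3J+8\tau\big(J\log(30\sqrt n)+\log(R_0/r(x^{J-1}))\big)$ linear programs.*

**Proof** Write $r_j:=r(x^j)$, and suppose $R_j\ge r_j$, as is true for $j=0$. During the call, $\|z-x^j\|$ is within $R$ of $r_j$. Hence the test holds once $R\le r_j/(4\sqrt n)$, and it implies $R\le r_j/(2\sqrt n)$. By (7),

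$$r_j/2\le\|x^{j+1}-x^j\|\le3r_j/2 .$$

Since $r$ is Lipschitz with constant $3$, we get $r_{j+1}\le R_{j+1}\le7.5\,r_j$. Iteration $j$ uses at most $3+8\tau\log(4\sqrt nR_j/r_j)$ linear programs, and summation gives the count.

Let $Q_j(x):=f(x^j)+\langle\nabla f(x^j),x-x^j\rangle+\frac L2\|x-x^j\|^2$. By (7),

$$f(x^{j+1})\le\min_XQ_j+Lr_j^2/8\le f(x^j)-3Lr_j^2/8. \tag{8}$$

Thus $f(x^j)$ has a limit $f_*$, and $r_j\to0$. For large $j$, let $\bar x^j$ be a stationary point nearest to $x^j$. We have $Q_j(\bar x^j)\le f(\bar x^j)+L\|\bar x^j-x^j\|^2$. Hence A1, (8) and the stationarity of $\bar x^j$ give

$$f(x^{j+1})-L(\omega_0^2+\tfrac18)r_j^2\le f(\bar x^j)\le f(x^j)+\tfrac L2\omega_0^2r_j^2 .$$

So $f(\bar x^j)\to f_*$, and by A2 eventually $f(\bar x^j)=f_*$. Using (8) again,

$$f(x^{j+1})-f_*\le\tfrac13(8\omega_0^2+1)\big(f(x^j)-f(x^{j+1})\big),$$

which gives the stated ratio. By (8), $r_j$ and the step lengths are then bounded by geometric sequences. The iterates therefore converge R-linearly to a zero of $r$. □

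## 4 General Case: Complexity Theory

We now show that no deterministic method can improve substantially on Theorem 3.2 at constant accuracy when $\kappa\le n^{1/k}$. The method may use unlimited computation between subproblems.

**Theorem 4.1** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $k\ge1$ and $1\le\kappa\le n^{1/k}$, and let the integers $T\ge1$ and $m\ge0$ satisfy*

$$T\le\frac{c_0\sqrt\kappa\,n^{1/(2k)}}{k^2\log^3n},\qquad m\le\frac{c_0\,n^{1/k}}{k^2\log^3n}.$$

*There are a quadratic $f$, whose Hessian has its eigenvalues in $\{1,\kappa\}$, and a point $x^0$ for which the following holds.*

*Consider any deterministic method that knows $f$ and $x^0$, poses at most $T$ subproblems with $k$ segments per variable and at most $m$ side rows, and outputs a point $\hat x$. There are a polyhedron $X\ni x^0$ with at most $T+1$ inequalities, and valid answers for it, such that the solution $x^*$ of $\mathcal P$ satisfies*

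$$\|x^0-x^*\|\le1,\qquad\|\hat x-x^*\|>1/4 .$$

*There are also such a polyhedron and valid answers for which $f(x^0)-f(x^*)\le1/2$, and either $\hat x\notin X$ or $f(\hat x)-f(x^*)>1/5$.*

**Proof** We answer the subproblems so that all answers are valid for two polyhedra whose solutions are far apart.

*Parameters.* Put

$$G:=\lfloor(n/10)^{1/k}\rfloor,\qquad N:=4G^k,\qquad \delta:=\frac1{4T},\qquad\Lambda:=\log(16T),$$

$$M:=2^{13}\sqrt T,\qquad p:=\frac{2^7k\Lambda}{G},\qquad\eta:=\frac{\kappa}{2^7kT}.$$

The hypotheses imply $1\le T\le c_0n^{1/k}/(k^2\log^3n)$. If $c_0$ is small, then $n^{1/k}$ is large, $G\ge n^{1/k}/20$ and $\Lambda\le\log n$. Decreasing $c_0$ further, we obtain

$$G\ge2^{36}k^2(T+m)\log^3n,\qquad G\eta\ge2^{22}k^2\Lambda^2M^2. \tag{9}$$

The second inequality is the same as $G\kappa\ge2^{55}k^3\Lambda^2T^2$. The first implies

$$p\sqrt G\le2^{-11},\qquad 32kT\le G,\qquad 2^{22}pT(\log_24T)^2\le1. \tag{10}$$

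Let $\mu$ be the measure of Section 2 for these values of $N$ and $p$.

Let $F_l:=(\eta/G^{2l-1})^{1/2}$, so that $F_{l-1}=GF_l$. The following table defines $k+1$ *classes* $\alpha$. In it, $\sigma$ takes both values $\pm1$.

| Class | Interval $I_\alpha$ | Value $\xi_\alpha$ | Size $N_\alpha$ | Scale $\Phi_\alpha$ |
|---|---|---|---|---|
| outer | $\sigma\,(F_1/2,\ \infty)$ | $\sigma F_1$ | $G$ | $F_1$ |
| middle, $2\le l\le\lceil k/2\rceil$ | $\sigma\,(F_l/2,\ GF_l/2)$ | $\sigma F_l$ | $G^{2l-1}$ | $F_l$ |
| central, for even $k$ only | $(-F_{k/2}/2,\ F_{k/2}/2)$ | $0$ | $G^k$ | $F_{k/2}$ |

The intervals are disjoint, and the sizes sum to at most $N$. Moreover,

$$N_\alpha\Phi_\alpha^2\ge\eta,\qquad\sum_\alpha N_\alpha\xi_\alpha^2\le2k\eta=\frac\kappa{64T}. \tag{11}$$

Write $x=(x^\circ,x',x'')\in\mathbb R^{n-2N}\times\mathbb R^N\times\mathbb R^N$, and fix a unit vector $e\in\mathbb R^{n-2N}$. Define

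$$f(x):=\tfrac12\|x^\circ\|^2+\tfrac14\|x'+x''\|^2+\tfrac\kappa4\|x'-x''\|^2,\qquad x^0:=(e,0,0).$$

For $\rho,u\in\mathbb R^N$ let $a(\rho,u):=(e,\rho+u,-\rho)$, so that

$$\langle a(\rho,u),x\rangle=\langle e,x^\circ\rangle+\langle\rho,x'-x''\rangle+\langle u,x'\rangle .$$

*Invariants.* We may assume that exactly $T$ subproblems are posed. After round $t$ we keep the following objects:

- a polyhedron $X^t$, defined by at most one inequality $\langle a(\rho^s,u^s),x\rangle\ge\beta_s$ from each round $s\le t$, where $\beta_s\le1$;
- the set $V^t$ consisting of $x^0$ and all points returned so far;
- a set $\Gamma^t\subseteq\{-1,0,1\}^N$, and vectors $\rho^t,z^t\in\mathbb R^N$.

They will satisfy three conditions.

i. $V^t\subseteq X^t$, and all answers given so far are valid for $X^t$.

ii. $\langle a(\rho^t,M\gamma),x\rangle\ge\theta_t:=1-t/(8T)$ for all $x\in V^t$ and $\gamma\in\Gamma^t$.

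iii. The vector $z^t$ lies in the span of the vectors $u^s$, and $\langle u^s,z^t\rangle=1$ for each of them. Also $|\langle M\gamma,z^t\rangle|\le1$ for all $\gamma\in\Gamma^t$.

Initially $X^0=\mathbb R^n$, $\Gamma^0=\{-1,0,1\}^N$ and $\rho^0=z^0=0$. We now describe round $t$. Objects that are not mentioned are left unchanged.

If the subproblem has been posed before, we repeat its answer. If it is infeasible for $X^{t-1}$, we return a certificate for $X^{t-1}$. Otherwise the polytope $W:=\{h\in D\mid x(h)\in X^{t-1}\}$ is nonempty, and we proceed in four steps.

*Step 1: choice of $\rho^t$.* Let $K$ be the span of all earlier $\rho^s$ and $u^s$, and of the vectors $x'-x''$ for $x\in V^{t-1}$. Then $\dim K\le3T$. From now on, $i$ indexes the coordinates of the block $x'$. For $w=(\varsigma,\zeta,v)\in\mathbb R\times\mathbb R^m\times K$, put

$$\chi_{ij}(w):=(\varsigma c-B^{\mathsf T}\zeta)_{ij}-v_i .$$

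The dimension of $w$ is at most $4(T+m)$, and $\log(4kN+1)\le3\log n$. So (9) allows us to apply Lemma 2.5, which yields sets $S_\alpha$.

Let $\xi\in\mathbb R^N$ equal $\xi_\alpha$ on each $S_\alpha$, and zero elsewhere. Set

$$\rho^t:=\rho^{t-1}+\pi_{K^\perp}(\xi).$$

The increment is orthogonal to $K$. Hence (11) and condition ii give

$$\rho^t-\xi\in K,\qquad\|\rho^t\|^2\le\|\rho^{t-1}\|^2+\frac{\kappa}{64T}, \tag{12}$$

$$\langle a(\rho^t,M\gamma),\tilde x\rangle\ge\theta_{t-1}\qquad(\tilde x\in V^{t-1},\ \gamma\in\Gamma^{t-1}). \tag{13}$$

*Step 2: choice of the point.* Sums over $\gamma$ range over $\Gamma^{t-1}$. For $\omega\in[0,1]^{\Gamma^{t-1}}$ write $|\omega|:=\sum_\gamma\mu(\gamma)\omega(\gamma)$. There exist $h\in W$, $\omega\in[0,1]^{\Gamma^{t-1}}$ and $\lambda\in[0,1]$ such that

- $h$ minimizes $(1-\lambda)\langle c,h\rangle-\lambda\sum_\gamma\mu(\gamma)\omega(\gamma)\langle a(\rho^t,M\gamma),x(h)\rangle$;
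- $\omega$ maximizes $\sum_\gamma\mu(\gamma)\omega(\gamma)\big(\theta_t-\langle a(\rho^t,M\gamma),x(h)\rangle\big)$;
- $\lambda$ maximizes $\lambda(|\omega|-\delta)$.

Indeed, each objective is continuous and is linear in its own variable, and each variable ranges over a compact convex set. Kakutani's fixed point theorem therefore applies.

Let $x:=x(h)$ and

$$\Gamma^-:=\{\gamma\in\Gamma^{t-1}\mid\langle a(\rho^t,M\gamma),x\rangle<\theta_t\}.$$

Then $\omega=1$ on $\Gamma^-$. If $\lambda<1$, it follows that $\mu(\Gamma^-)\le|\omega|\le\delta$.

If $\lambda=0$, then $h$ solves the subproblem for $X^{t-1}$. We return it with a multiplier, add $x$ to $V$, delete $\Gamma^-$ from $\Gamma$, and end the round. The invariants hold.

Suppose $\lambda>0$. Then $|\omega|\ge\delta$, so $\nu:=\mu\omega/|\omega|$ is a probability measure with $\nu\le\mu/\delta$. Let $\bar\gamma$ be its mean. The optimality of $\omega$ gives

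$$\langle a(\rho^t,M\gamma),x\rangle\le\theta_t\qquad(\gamma\in\operatorname{supp}\nu). \tag{14}$$

Put $\varsigma:=(1-\lambda)/(\lambda|\omega|)$. Then $h$ minimizes $\varsigma\langle c,\cdot\rangle-\langle a(\rho^t,M\bar\gamma),x(\cdot)\rangle$ over $W$. By duality there are $\zeta\ge0$ with $\langle\zeta,Bh-b\rangle=0$, and a nonnegative combination $g$ of the rows of $X^{t-1}$ that are active at $x$, such that the following holds for $u=M\bar\gamma$:

$$h\ \text{ minimizes }\ \langle\varsigma c-B^{\mathsf T}\zeta,\cdot\rangle-\langle g+a(\rho^t,u),x(\cdot)\rangle\ \text{ over }\ [\underline h,\overline h]. \tag{15}$$

*Step 3: choice of the row.* Let $P$ be the orthogonal projector onto the complement of the span of the earlier $u^s$. Let $E$ be the span of the earlier $u^s$ and of the blocks $\tilde x'$ for $\tilde x\in V^{t-1}\cup\{x\}$, so that $\dim E\le2T$. We claim that some $u$ satisfies (15) together with

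$$u\in M\operatorname{conv}(\operatorname{supp}\nu)+E^\perp,\qquad\|Pu\|\ge M/256. \tag{16}$$

The block $g'$ of $g$ belongs to $K$. By (12), so does $v:=g'+\rho^t-\xi$. With $w:=(\varsigma,\zeta,v)$, the coefficient of $h_{ij}$ in (15) is

$$\chi_{ij}(w)-(\xi_i+u_i),$$

and the coefficients belonging to the other two blocks do not depend on $u$.

Take the class $\alpha$ that Lemma 2.5 provides for this $w$. Let $H$ be the set of $i\in S_\alpha$ satisfying

$$\chi_{ij}(w)\notin I_\alpha\ \text{ for all }j,\qquad M|\bar\gamma_i|\le\Phi_\alpha/4,\qquad\|Pe_i\|^2\ge1/2,$$

where $e_i$ is the $i$th coordinate vector. At least $N_\alpha/(4k)$ indices of $S_\alpha$ meet the first requirement. By Lemma 2.2, (11) and (9), the number of indices failing the second is at most

$$\max\Big\{\frac G{256k},\ \frac{2^{14}k\Lambda^2M^2}{G\eta}N_\alpha\Big\}\le\frac{N_\alpha}{16k}.$$

Since $\sum_i(1-\|Pe_i\|^2)\le T$, at most $2T\le N_\alpha/(16k)$ indices fail the third. Thus

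$$|H|\ge N_\alpha/(8k).$$

For $i\in H$, the number $\xi_i+M\bar\gamma_i$ lies in $I_\alpha$, and no $\chi_{ij}(w)$ does. Call a vector $\Delta$ *admissible* if it is supported on $H$ and $\xi_i+M\bar\gamma_i+\Delta_i$ lies in the closure of $I_\alpha$ for all $i\in H$. An admissible vector changes only nonzero coefficients in (15), and reverses none of their signs. Hence (15) also holds for $u=M\bar\gamma+\Delta$. We construct such a vector for each type of class.

*Outer class.* Here $p|H|\ge16\Lambda$. Apply Lemma 2.3 with the sign $\sigma$ of the class, and let $\Delta$ be $M$ times the resulting vector. Then $M\bar\gamma+\Delta\in M\operatorname{conv}(\operatorname{supp}\nu)$. By (9),

$$16pM=2^{11}k\Lambda M/G\le F_1 .$$

Thus $\sigma\Delta_i\ge-F_1/4$ for all $i$, and $\Delta$ is admissible. By (10) and the third requirement on $H$,

$$\|P\Delta\|\ge M\Big(\frac1{64\sqrt2}-4p\sqrt G\Big)\ge\frac M{128}.$$

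*Middle class.* Apply Lemma 2.4 with $a=F_l/4$, $a'=GF_l/4$ and $d=2T$. This is allowed because $|H|\ge G^3/(8k)\ge4GT$. Let $\Delta$ be $\sigma$ times the resulting vector. For $i\in H$, the number $\sigma(\xi_i+M\bar\gamma_i+\Delta_i)$ lies between $F_l/2$ and $(G+5)F_l/4\le GF_l/2$, so $\Delta$ is admissible.

*Central class.* Apply Lemma 2.4 with $a=a'=F_{k/2}/4$ and $d=2T$. This is allowed because $|H|\ge G^k/(8k)\ge4T$. The resulting vector $\Delta$ is admissible.

In the last two cases $\Delta\in E^\perp$, and Lemma 2.4 and (9) give

$$\|P\Delta\|^2=\|\Delta\|^2\ge G\eta/(256k)\ge M^2 .$$

In every case, both $M\bar\gamma$ and $M\bar\gamma+\Delta$ satisfy (15) and the inclusion in (16). Since $\|P\Delta\|\ge M/128$, one of them also satisfies the inequality in (16). Call it $u^t$. The claim is proved.

*Step 4: the answer.* Put $a^t:=a(\rho^t,u^t)$ and $y:=g+a^t$. The inclusion in (16), together with (13), (14) and condition iii, gives

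$$\langle a^t,\tilde x\rangle\ge\theta_{t-1}\quad(\tilde x\in V^{t-1}),\qquad\langle a^t,x\rangle\le\theta_t,\qquad|\langle u^t,z^{t-1}\rangle|\le1. \tag{17}$$

By (15) and the complementarity of $\zeta$, the point $h$ minimizes $\varsigma\langle c,\cdot\rangle-\langle y,x(\cdot)\rangle$ over $D$. We form $X^t$ by adding the inequality $\langle a^t,\cdot\rangle\ge\beta_t$, where $\beta_t$ depends on the case.

If $\lambda<1$, then $\varsigma>0$. Take $\beta_t:=\langle a^t,x\rangle$. Then $x\in X^t$ and $-y\in\mathcal N_{X^t}(x)$, so $(h,y/\varsigma)$ is a valid answer. We return it, add $x$ to $V$, and delete $\Gamma^-$ from $\Gamma$.

If $\lambda=1$, then $\varsigma=0$, so $h$ maximizes $\langle y,x(\cdot)\rangle$ over $D$. Take $\beta_t:=\theta_{t-1}$. On $X^t$ we have

$$\langle y,\cdot\rangle\ge\langle g,x\rangle+\theta_{t-1}>\langle y,x\rangle .$$

Thus $(y,\langle g,x\rangle+\theta_{t-1})$ is a valid certificate, and we return it.

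In both cases, conditions i and ii follow from (13) and (17). Finally, put

$$d^t:=\big(1-\langle u^t,z^{t-1}\rangle\big)\frac{Pu^t}{\|Pu^t\|^2},\qquad z^t:=z^{t-1}+d^t,$$

and delete from $\Gamma$ every $\gamma$ with $|\langle M\gamma,z^t\rangle|>1$. This restores condition iii and ends the round.

*The two polyhedra.* The vectors $d^t$ are mutually orthogonal, and $\|d^t\|\le512/M$ by (16) and (17). Hence $\|z^T\|^2\le1/256$.

The deleted sets $\Gamma^-$ have total measure at most $T\delta=1/4$. Under $\mu$, the variables $\langle M\gamma,d^t\rangle$ are orthogonal, with second moments $2pM^2\|d^t\|^2$. By (2), Markov's inequality and (10), the other deletions have total measure at most

$$(\log_24T)^2\cdot2pM^2/256\le1/8 .$$

Thus $\mu(\Gamma^T)>1/2$. Since $\mu$ is symmetric, $\Gamma^T$ contains some $\gamma$ together with $-\gamma$. Averaging condition ii over this pair shows that $V^T$ lies in

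$$X^+:=X^T\cap\{x\mid\langle a(\rho^T,0),x\rangle\ge7/8\}.$$

All answers are therefore valid for both $X^T$ and $X^+$, and the method outputs the same point $\hat x$ for both.

By condition iii, $(0,z^T,z^T)\in X^T$, and the value of $f$ there is $\|z^T\|^2\le1/256$. So the solution for $X^T$ has norm at most $\sqrt2/16<0.09$.

By (12), $\|\rho^T\|\le\sqrt\kappa/8$. If $x\in X^+$ and $f(x)\le1/2$, then $\|x'-x''\|\le\sqrt{2/\kappa}$, and consequently

$$\|x^\circ\|\ge7/8-\sqrt2/8>0.69 .$$

This applies to the solution for $X^+$, because $f(x^0)=1/2$. The two solutions are thus more than $1/2$ apart, and $\hat x$ is at distance greater than $1/4$ from one of them.

The same estimate shows that $f>0.23$ throughout $X^+$. Hence either $\hat x\notin X^+$, or $f(\hat x)$ exceeds the optimal value for $X^T$ by more than $1/5$.

For both polyhedra, $\frac12\|x^0-x^*\|^2\le f(x^0)-f(x^*)\le\frac12$. This completes the proof. □

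## 5 Special Case: Move Limits

Let $T^*(n,k,\kappa)$ be the least number of subproblems without side rows with which some deterministic method always gets within distance $1/4$ of the solution of $\mathcal P$. Here $f$ is any function with condition number $\kappa$, and the method starts from a feasible point within distance $1$ of the solution. Clearly $T^*\ge1$. Theorems 3.2 and 4.1 give the following.

**Corollary 5.1** *There are absolute constants $c_0,C_0>0$ such that, for $n\ge2$, $k\ge1$ and $1\le\kappa\le n^{1/k}$,*

$$\frac{c_0\sqrt\kappa\,n^{1/(2k)}}{k^2\log^3n}\le T^*(n,k,\kappa)\le C_0\sqrt\kappa\,n^{1/(2k)}\log n .$$

*In particular, for linear objectives with move limits ($k=1$) and $1\le\kappa\le n$, the optimal number of linear programs is $\sqrt{\kappa n}$ up to logarithmic factors.*

When $\kappa=1$, the problem in Theorem 4.1 is a single Euclidean projection, which gradient projection solves in one step. Thus no deterministic rule for choosing costs and move limits makes the box version of the method in [5] match gradient projection uniformly in the dimension. Adding up to $c_0n/\log^3n$ cuts or level constraints to each subproblem does not change this.

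Additional segments do help. By Corollary 5.1, $k=\lceil\log n\rceil$ segments reduce the count for a projection to $O(\log n)$. Conversely, a count that is polylogarithmic in $n$ requires $k=\Omega(\log n/\log\log n)$.

The lower bound has several restrictions. It concerns black box access to $X$, and it lets the solver choose among multiple solutions and multipliers. It is proved at constant accuracy, so we do not claim that the factor $\log(R_0/\epsilon)$ in Theorem 3.2 is optimal. Its constant $c_0$ is very small, and the result is asymptotic. It does not cover changes of variables or general extended formulations. Some restriction of this last kind is unavoidable, since the Euclidean ball has a polyhedral approximation with $O(n\log(1/\epsilon))$ auxiliary rows and columns [2].

Finally, the construction reacts to the subproblems that are actually posed. We leave open whether a randomized choice of costs and move limits can beat $\sqrt n$, and what the optimal count is when $\kappa>n^{1/k}$.
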